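# A 1.746-Approximation for Maximum-Weight Connected k-Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a graph with non-negative node weights, we wish to choose $k$ nodes that induce a connected subgraph and have maximum total weight. Hochbaum and Pathria approximated this problem within a factor of $k$, and the best published factor known to us is 2. We give a deterministic polynomial time algorithm with factor $1.746$ on general graphs. It selects exactly $k$ nodes, and it keeps its guarantee when one prescribed node must be selected.

## 0 Introduction

In the *Connected k-Subgraph* maximization problem we are given an undirected graph $G=(V,E)$ on $n$ nodes, a rational weight $w_v\ge0$ for each node, and an integer $k$. We seek a connected subgraph on $k$ nodes of maximum weight. In the *rooted* version, the subgraph must contain a given node $r$. A $\rho$-approximation algorithm returns a solution whose weight is at least $1/\rho$ times the optimum.

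Hochbaum and Pathria [HP94] studied the problem in connection with oil drilling and forest harvesting. They proved it NP-hard, solved it on trees, and gave a $k$-approximation for general graphs. Better factors follow from work on the *Budgeted Tree* problem, which asks for a heaviest tree of bounded edge cost; our problem is the case of unit costs and budget $k-1$. Without a root, Johnson, Minkoff and Phillips [JMP00] obtained $5+\epsilon$, Levin [Lev04] obtained $4+\epsilon$, and Paul et al. [PFF+20] obtained 2. (The last result counts nodes. Weights can be simulated, at arbitrarily small loss, by pendant nodes attached at zero cost.) With a root, Blum et al. [BCK+07] gave a larger constant, and the factor 2 claimed in [PFF+20] was withdrawn in [PFF+23].

We obtain the factor $1.746$ for both the rooted and the unrooted *Connected k-Subgraph* maximization problem. The proof uses a Lagrangian relaxation, in which edges are paid for rather than counted. We show that a factor $\alpha$ for the relaxation, in the sense defined in Section 1, yields the factor $\rho(\alpha)+\epsilon$ with no violation of the size bound, where

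$$\rho(\alpha)=\alpha+\frac1{16\alpha-8}.$$

For the relaxation, Goemans and Williamson [GW95] achieve $\alpha=2$, and Gholami et al. [GHJ+26] recently achieved every $\alpha>2\sqrt2-1$. With our reduction, their algorithm would give $1.876$. We achieve every $\alpha>1+\ln2$, and $\rho(1+\ln2)=1.7455\ldots$

Several ingredients have precedents:

- The constant $1+\ln2$ is that of Zelikovsky's Steiner tree algorithm [Zel96]. We reach it by local search on a potential function, in the spirit of Traub and Zenklusen [TZ22].
- Absorbing small weights into distances, one scale at a time, is an idea used in [GHJ+26].
- Combining two Lagrangian solutions, and guessing a few nodes close to all of an optimal tree, come from the $k$-MST algorithms of [Gar96, AK06].
- The excess of a path over the distance between its ends, and dynamic programming across sparsely crossed distance levels, come from work on orienteering [BCK+07, CH08, CKP12]. Distances from several nodes serve as coordinates in [BNRZ21].

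Section 1 treats the relaxation. Section 2 applies it to instances whose weight lies close to the root, allowing slightly too many edges. Section 3 reduces general instances to these and removes the violation. A summary follows.

## 1 The Net Worth Problem

**Instance:** *A connected graph with rational node weights $w\ge0$ and rational edge costs $c\ge0$.*

**Optimization Problem:** *Find a tree $S$ maximizing $\mathrm{net}(S)=w(S)-c(S)$.*

Call a rational $\alpha\ge1$ *attainable* if, for each fixed $\epsilon>0$, a deterministic polynomial time algorithm finds a tree $S$ with

$$\mathrm{net}(S)\ge(1-\epsilon)\,w(S^*)-\alpha\,c(S^*)\qquad\text{for every tree }S^*.\tag{1}$$

A single node is a tree, so we may always assume $\mathrm{net}(S)\ge0$.

Throughout this section, fix a rational $\alpha$ with $1+\ln2<\alpha\le2$. We write $d$ for distance with respect to $c$, and $\mathrm{st}(T)$ for the minimum cost of a tree containing the node set $T$. When $|T|$ is bounded by a constant, such a tree can be found in polynomial time [DW71]. The integer $Q$ is a constant, chosen in Section 1.3.

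### 1.1 Node Prices

**Lemma 1.1** *Given $\theta>0$, in time polynomial in the input size and $w(V)/\theta$ we can find prices $0\le\pi_v\le w_v$ and node-disjoint trees, called hubs, such that:*

*(a) $c(A)+\theta\le\pi(A)$ for every hub $A$;*

*(b) $\pi_v=w_v$ for every node $v$ outside the hubs;*

*(c) $\pi(T)\le\alpha\,\mathrm{st}(T)+3\theta$ whenever $1\le|T|\le Q$.*

**Proof:** For each set $T$ as in (c), let $C_T=\mathrm{st}(T)+\theta$. By doubling an optimal tree, order $T$ as $v_1,\dots,v_q$ so that the numbers $g_j=d(v_{j-1},v_j)$, $j\ge2$, sum to at most $2\,\mathrm{st}(T)$. Put $g_1=\theta$ and $u_0=0$, and define

$$b^T(v_j)=\min\{w_{v_j},\,u_{j-1}+g_j\},\qquad u_j=u_{j-1}+g_j-b^T(v_j).$$

Then $u_j\ge0$ and $b^T(T)\le2C_T$. If $u_j>0$, then $b^T(v_j)=w_{v_j}$. If $u_j=0$, then

$$\sum_{h=i+1}^j b^T(v_h)=u_i+\sum_{h=i+1}^jg_h\ \ge\sum_{h=i+1}^jg_h\qquad(0\le i<j).\tag{2}$$

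We maintain a list of such sets, initially empty, with repetitions allowed. For an entry $T$, let $Z_T$ consist of its nodes that occur in no later entry, and let $\beta_T=b^T(Z_T)$. Define the increasing concave function

$$\varphi_T(x)=\begin{cases}x,&x\le C_T,\\ C_T\,(1+\ln(x/C_T)),&x>C_T.\end{cases}$$

A node $v\in Z_T$ has price $\pi_v=b^T(v)\,\varphi_T'(\beta_T)$, a rational number in $[0,w_v]$. A node in no entry has price $w_v$. While some set $T$ has $\pi(T)>\alpha C_T+\theta$, we append it to the list.

Consider the potential given by $\sum_T\varphi_T(\beta_T)$ plus the weight of the nodes in no entry. By concavity, appending $T$ lowers the existing terms by at least $\pi(T)$ in total. The new term is at most $\varphi_T(2C_T)\le\alpha C_T$. Thus the potential falls by at least $\theta$. The process stops within $w(V)/\theta$ steps, and then (c) holds.

To build the hubs, go through the list from last to first, buying edges and *marking* the nodes whose prices pay for them. Only nodes of the current entry are marked. We maintain that, once $T$ has been treated, each node of $Z_T$ is marked or has $\pi_v=w_v$.

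Suppose $\beta_T>C_T$. Then $\pi(Z_T)=C_T$, and no node of $Z_T$ is yet marked. Buy an optimal tree for $T$ and mark $Z_T$. These prices pay for the tree with $\theta$ to spare.

Suppose $\beta_T\le C_T$. Every unmarked $v\in T$ has $\pi_v\ge b^T(v)$: equality holds on $Z_T$, and elsewhere $\pi_v=w_v$. Scan $j=1,\dots,q$. Whenever $u_j=0$ and $v_j$ is unmarked, let $i<j$ be the last index of a marked node, or $i=0$ if there is none. Join consecutive nodes among $v_{\max(i,1)},\dots,v_j$ by shortest paths, and mark $v_{i+1},\dots,v_j$. By (2), their prices pay for the paths, with $\theta$ to spare if $i=0$. A node left unmarked has $u_j>0$, so its price equals its weight.

Each purchase either attaches to an earlier purchase or has $\theta$ to spare, and no node pays twice. Take as hubs spanning trees of the components formed by the bought edges and marked nodes. These satisfy (a) and (b). ■

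### 1.2 Shortcut Edges

A path may be partly paid for by weight lying near it. We record such paths as new edges.

Fix $\sigma>0$. A *chain* consists of nodes $z_0,\dots,z_q$, with $1\le q\le Q$, and sets $T_1,\dots,T_{q-1}$ of at most $Q$ nodes each, such that $\mathrm{st}(T_h\cup\{z_h\})\le\sigma$. Repetitions and overlaps are allowed. For $0\le i<j\le q$, let

$$\gamma(i,j)=\sum_{i\le h<j}d(z_h,z_{h+1})+\sum_{i<h<j}\mathrm{st}(T_h\cup\{z_h\})-w\Big(\bigcup_{i<h<j}T_h\Big).$$

The *shortcut* of the chain is an edge $z_0z_q$ of cost $2\sigma+\max_{i<j}\gamma(i,j)$. This cost is positive, since $\gamma(0,1)\ge0$. There are polynomially many chains.

**Lemma 1.2** *A tree $S$ that uses shortcuts can be converted in polynomial time into a tree without shortcuts whose net worth is at least $\mathrm{net}(S)$.*

**Proof:** Delete one shortcut from $S$, leaving two sides. In its chain, label the indices $0$ and $q$ by the sides containing $z_0$ and $z_q$. If $T_h$ meets $S$, label $h$ by a side that $T_h$ meets. There are indices $i<j$ with different labels and no labeled index between them.

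Add shortest paths joining $z_i,\dots,z_j$ in order, and add optimal trees for the sets $T_h\cup\{z_h\}$ with $i\le h\le j$ and $0<h<q$. This reconnects the sides. The trees for $h=i$ and $h=j$ cost at most $2\sigma$ together, and the sets $T_h$ with $i<h<j$ are disjoint from $S$. Hence the added cost minus the added weight is at most $2\sigma+\gamma(i,j)$, which is at most the cost of the shortcut. Take a spanning tree and repeat. ■

### 1.3 Algorithm for the Net Worth Problem

Let $\delta$ be a small constant with $1/\delta$ an integer. For $\tau>0$, the following procedure transforms a graph $G$ into a graph $G'$. Whenever it contracts a tree, the new node receives the net worth of that tree as its weight.

**Reduce**$(\tau)$**:**

1. Set $\sigma=\tau/\delta$ and $\theta=\tau/\delta^2$. Compute prices and hubs in $G$ by Lemma 1.1.
2. Add the shortcuts of all chains of $G$.
3. Contract each hub to a node, which is again called a hub.
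4. While two hubs are within distance $\theta$, contract a shortest path between them to a single hub.

The hubs of $G'$ are more than $\theta$ apart. If a hub represents the set $A$ of nodes of $G$, its weight is at least

$$\theta+\sum_{v\in A}(w_v-\pi_v).\tag{3}$$

Indeed, this holds after step 3 by (a). Step 4 preserves it by (b), because each contraction costs at most $\theta$ and absorbs at least two hubs. In particular, weights remain non-negative. The total weight does not increase. By undoing contractions and applying Lemma 1.2, we can lift any tree of $G'$ to a tree of $G$ without lowering its net worth.

Let $w_{\max}>0$ be the largest input weight, and put

$$M=\delta^{-2/\delta},\qquad Q=M^2/\delta,\qquad t_i=M^i\,\delta\,w_{\max}/n.$$

The algorithm has a stage for each $i\ge0$ such that $t_{i+1}$ is at most the total input weight. Stage $i$ applies **Reduce**$(\tau)$ to the current graph, with $\tau=t_i\delta^{-2j}$ for some integer $0\le j<1/\delta$. We try all sequences of choices of $j$. In every graph encountered, including the input, we compute an optimal Steiner tree for each non-empty set of at most $Q$ nodes. We lift all these trees to the input graph and return the best.

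There are $O(\log n)$ stages, and hence polynomially many sequences. Always $w(V)/\theta\le n^2/\delta$. Costs and weights are integer combinations of input numbers and thresholds, and distances never increase, so all numbers have polynomial length. The running time is therefore polynomial for fixed $\delta$.

### 1.4 Analysis of the Algorithm

We follow a comparison tree through the stages in the following form. An *$s$-pattern* in $G$ is a tree $H$ of maximum degree at most 3, with a map $f$ from its nodes to those of $G$, not necessarily injective. It satisfies three conditions:

- Each edge $e=xy$ has a length $\ell_e\ge\alpha\,d(f(x),f(y))$.
- Some edges are *prize edges*. A prize edge joins a node, its *base*, to a leaf with the same image. It has length $s$ and a prize $p_e\ge s$. Other edges have $p_e=0$.
- For each node $v$ of $G$, the prize edges mapped to $v$ have total prize at most $w_v$.

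For an edge set $F$ of $H$, let $a(F)=p(F)-\ell(F)$, and let $\mathrm{comp}(F)$ be the number of components formed by its edges. Define

$$\Phi_t(H)=\max_F\{a(F)-t\cdot\mathrm{comp}(F)\}.$$

For $t\ge0$, this is non-increasing in $t$ and lies between $0$ and $p(H)$. In the rest of this section, $O(\cdot)$ hides absolute constants only, and $\delta$ is below a suitable absolute constant.

**Lemma 1.3** *Let **Reduce**$(\tau)$ transform $G$ into $G'$. Let $H$ be an $s$-pattern in $G$, where $a(H)>\theta$ and $\theta\le\delta Qs$. Put $\Delta=\Phi_\tau(H)-\Phi_\theta(H)$. For any $0<s'\le\theta$, there are an $s'$-pattern $H'$ in $G'$ and a number $D\ge0$ such that*

$$p(H')\le p(H)-D,\qquad a(H')\ge a(H)-O(\Delta+\delta D),\qquad\Phi_t(H')\le\Phi_t(H)\ \text{ for all }t\ge0.$$

**Proof:** Let $F$ attain $\Phi_\theta(H)$. Call its components *clumps*, and let $m$ be their number. Since $a(H)>\theta$, we have $m\ge1$. By optimality, every clump $C$ has $a(C)\ge\theta$, so it contains a prize edge. Put

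$$D=\ell(F)+p(H\setminus F)=p(H)-a(F).$$

The number $N$ of prize edges is at most $D/s$. Also, $\Phi_\tau(H)\ge a(F)-\tau m=\Phi_\theta(H)+(\theta-\tau)m$. Therefore

$$\theta N/Q\le\delta D,\qquad\theta m\le2\Delta.\tag{4}$$

Moreover, every edge set $F_1$ with $\mathrm{comp}(F_1)\le m+j$ satisfies

$$a(F_1)-a(F)\le\Delta+\tau j.\tag{5}$$

*Shares.* Give each prize edge $e\in F$, mapped to $v$, the share $y_e=p_e(1-\pi_v/w_v)$. If $y_e>0$, then $v$ lies in a hub. By (3), the shares mapped into a hub of $G'$ sum to at most its weight.

Since degrees are at most 3, a clump $C$ with $N_C$ prize edges can be cut into $1+O(N_C/Q)$ edge-disjoint subtrees with at most $Q$ prize edges each. Apply Lemma 1.1(c) to the images of the prize edges of each subtree. This gives

$$p(C)-y(C)\le\ell(C)+O(\theta+\theta N_C/Q).$$

If $y(C)>a(C)$, scale the shares in $C$ down until equality holds. By (4), we now have

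$$y(C)\le a(C)\ \text{ for every clump},\qquad y(F)\ge a(F)-O(\Delta+\delta D).\tag{6}$$

*Paths and branches.* For each clump, and each hub of $G'$ that receives a positive share from it, select the base of one prize edge contributing to that share. Let $\nu$ be the number of these clump–hub pairs. In a clump with no such pair, select the base of any prize edge.

Let $Y$ be the smallest subtree of $H$ containing the selected nodes. It meets every clump and contains no prize edge. Break $Y$ into paths at the selected nodes, at its nodes of degree 3, and at the clump nodes incident to edges of $Y\setminus F$. A resulting path is either an *inner path*, lying in a clump, or a *link*, having no edge in $F$. Contracting the clumps shows that there are at most $2m$ links. Hence there are $O(\nu+m)$ paths in all.

An interior node of a path has at most one edge outside $Y$. On a link, the *branch* at that node consists of this edge and everything beyond it; it contains no edge of $F$. On an inner path, the branch is defined in the same way within the clump. A branch is *small* if its length is at most $\sigma$, and *large* otherwise.

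Let $\bar P$ denote a link $P$ together with its branches. The edges in neither $F$ nor any $\bar P$ hang from clumps. Adding them to $F$ creates no new component, so their total value is at most zero. Thus

$$a(H)\le a(F)+\sum_{\text{links }P}a(\bar P).\tag{7}$$

On each path $P$, list the interior nodes whose branch is small and contains a prize edge. Cut $P$ into *blocks* at every $Q$-th listed node. The total number of blocks is

$$B=O(\nu+m)+N/Q.$$

Each block defines a chain. Its nodes $z_h$ are the images of the ends of the block and of the listed nodes inside it. Its sets $T_h$ are the images of the prize edges in the corresponding branches; note that $|T_h|\le\sigma/s\le Q$.

Choose $i<j$ maximizing $\gamma(i,j)$. Let $I$ consist of the corresponding subpath and the small branches at its interior nodes. Then $\alpha\gamma(i,j)\le\ell(I)-p(I)=-a(I)$. Write $d'(P)$ for the distance in $G'$ between the images of the ends of $P$. Using one shortcut per block, we get

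$$\alpha\,d'(P)\le\sum_{\text{blocks of }P}\big(4\sigma-a(I)\big).\tag{8}$$

The sets $I$ of different blocks are edge-disjoint.

*Inner paths.* Delete from $F$ the sets $I$ of all inner paths. Each deletion raises the number of components by at most one plus the number of large branches at interior nodes of its subpath. Inner paths have at most $\ell(F)/\sigma\le D/\sigma$ large branches in all. By (5) and (8),

$$L:=\sum_{\text{inner }P}\alpha\,d'(P)\le\Delta+\delta D+5\sigma B.$$

The hubs of $G'$ are more than $\theta$ apart, so connecting $j$ of them costs at least $(j-1)\theta/2$. Applying this to each clump gives $\theta(\nu-m)\le2L$. Since $\sigma=\delta\theta$, it follows from (4) that $\sigma B=O(\delta L+\Delta+\delta D)$. For small $\delta$, we conclude that

$$L+\theta\nu+\sigma B=O(\Delta+\delta D).\tag{9}$$

*Links.* Take a link with $j$ blocks, together with its small branches, and delete its sets $I$. At most $j+1\le2j$ connected edge sets remain. For any chosen collection of links, add these remaining sets to $F$, along with those large branches of the chosen links that have positive value. Each such branch has prize exceeding $\sigma$, so there are at most $D/\sigma$ of them. By (5),

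$$\sum_{\text{chosen }P}\Big(a(\bar P)-\sum_{\text{blocks of }P}a(I)\Big)\le\Delta+2\tau B+\delta D.$$

Choose the links with $\alpha d'(P)+a(\bar P)>0$. Then (8) and (9) give

$$\sum_{\text{links }P}\max\{0,\ \alpha d'(P)+a(\bar P)\}=O(\Delta+\delta D).\tag{10}$$

*The new pattern.* Replace each path $P$ of $Y$ by one edge. Its length is $\alpha d'(P)$ for an inner path, and $\max\{\alpha d'(P),-a(\bar P)\}$ for a link.For each clump–hub pair with total share at least $s'$, attach a prize edge at the selected base, with that total as its prize. A base has degree at most 2 in $Y$ and is selected for at most one pair, so degrees remain at most 3. Composing $f$ with the contractions gives an $s'$-pattern $H'$ in $G'$.

We have $p(H')\le y(F)\le a(F)=p(H)-D$. Each pair loses at most $s'$, either as a discarded share or as the length of its prize edge. Hence (6), (7), (9) and (10) give the bound on $a(H')$.

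Finally, let $F'$ be an edge set of $H'$. Form an edge set of $H$ by taking $\bar P$ for every link represented in $F'$, and every clump containing an end of an edge of $F'$. This set has no more components than $F'$. Its value is at least $a(F')$, because each link edge has value at most $a(\bar P)$, and the new prizes in a clump $C$ total at most $a(C)$. Thus $\Phi_t(H')\le\Phi_t(H)$. ■

**Theorem 1.1** *Every rational $\alpha>1+\ln2$ is attainable.*

**Proof:** We may assume $\alpha\le2$. Fix a tree $S^*$ and let $W=w(S^*)$. If $W<w_{\max}$, a single node satisfies (1), so assume $W\ge w_{\max}$. Put $s_i=t_i/M$.

Give the edges of $S^*$ lengths $\alpha c_e$. At each node $v$ with $w_v\ge s_0$, attach a prize edge with prize $w_v$. Split nodes of high degree using edges of length zero. This gives an $s_0$-pattern $H_0$ with $p(H_0)\le W$ and

$$a(H_0)\ge W-\alpha c(S^*)-ns_0\ge(1-\delta)W-\alpha c(S^*).$$

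Suppose we have an $s_i$-pattern $H_i$ at the start of stage $i$, and that $t_{i+1}\le\delta W<a(H_i)$. The $1/\delta$ possible intervals $[\tau,\theta]$ tile $[t_i,t_{i+1}]$. So some choice of $\tau$ has

$$\Delta_i\le\delta\big(\Phi_{t_i}(H_i)-\Phi_{t_{i+1}}(H_i)\big).$$

Since $s_{i+1}\le\theta\le t_{i+1}=\delta Qs_i$, Lemma 1.3 gives an $s_{i+1}$-pattern $H_{i+1}$ and a number $D_i$. Continue for as long as the supposition holds.

Because $\Phi_t(H_{i+1})\le\Phi_t(H_i)$, the bounds on $\Delta_i$ telescope to $\sum\Delta_i\le\delta W$. Also $\sum D_i\le W$. The last pattern $H_i$ therefore satisfies

$$a(H_i)\ge(1-O(\delta))W-\alpha c(S^*).$$

If $a(H_i)\le\delta W$, it is enough that the output has non-negative net worth. Otherwise $t_{i+1}>\delta W$, so $H_i$ has at most $W/s_i<Q$ prize edges. The algorithm tries the set of their images, and finds a tree of net worth at least $a(H_i)$. Taking $\delta$ to be a small multiple of $\epsilon$ proves (1). ■

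## 2 Instances with All Weight Near the Root

From now on, distance means the number of edges, and $|S|$ is the number of edges of $S$. By scaling, we take the weights to be integers.

**Lemma 2.1** *Let $\alpha$ be attainable, fix a rational $0<\eta<1/2$, and put*

$$\beta=\frac{1-2\eta}{\rho((1+\eta)\alpha)}.$$

*Suppose we are given a connected graph, a node $r$ and an integer $\mu\ge0$, such that every node of positive weight is within distance $\eta^2\mu$ of $r$. Let $W$ be the largest weight of a tree with at most $\mu$ edges. In polynomial time we can find a connected subgraph that contains $r$, has at most $(1+9\eta)\mu$ edges, and has weight at least $\beta W$.*

**Proof:** If $\eta^2\mu<1$ or $W=0$, return $r$. Otherwise $W\ge1$, and $h=\lceil\eta\mu\rceil$ is at most $2\eta\mu$.

We first show how to take a fraction of a tree. Let $|S|>\mu$, let $0\le w'\le w$, and let $f\ge0$ satisfy $f|S|\le\mu$. Cut $S$ into edge-disjoint subtrees with between $h$ and $3h$ edges each, and assign each node to one subtree containing it. Take subtrees in decreasing order of assigned $w'$-weight per edge, until at least $f|S|$ edges have been taken. This uses at most $1/\eta+1$ subtrees. Discard those of weight zero, and join each of the others to $r$ by a shortest path. The result has $w'$-weight at least $fw'(S)$. Its number of edges is at most

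$$f|S|+3h+(1/\eta+1)\eta^2\mu\le f|S|+8\eta\mu.$$

Now run the algorithm satisfying (1), with $\epsilon=\eta$ and all edge costs equal to $\lambda$. Start at $\lambda=w(V)+1$, where the answer has no edges. Divide $\lambda$ repeatedly by $1+\eta$ until $\lambda\le\eta/(\alpha\mu)$.

If the last answer has at most $\mu$ edges, its weight is at least $(1-\eta)W-\eta\ge(1-2\eta)W$, and we join it to $r$. Otherwise two consecutive answers satisfy $|S_1|\le\mu<|S_2|$. Let $\lambda$ be the smaller of their two edge costs, and put

$$\alpha'=(1+\eta)\alpha,\qquad x=\lambda\mu,\qquad g=\max\{0,\ (1-\eta)W-\alpha'x\}.$$

Then $w(S_i)\ge g+\lambda|S_i|$ for $i=1,2$. Write $u=\mu/|S_2|$ and $z=|S_1|/\mu$. We form two candidates.

The first is the fraction $u$ of $S_2$. Its weight is at least $x+gu$.

The second is $S_1$, joined to $r$, together with the fraction $f=(1-z)u$ of $S_2$. Here $w'$ is zero on $S_1$ and equals $w$ elsewhere. Its weight is at least

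$$(1-f)w(S_1)+fw(S_2)\ge g+x-xfz\ge g+x-xu/4.$$

Each candidate has at most $(1+9\eta)\mu$ edges. Averaging the two bounds in the proportion $x:4g$ cancels $u$, and shows that the better candidate weighs at least $(x+2g)^2/(x+4g)$. Now

$$x+2g=\frac{2\alpha'-1}{4\alpha'-1}(x+4g)+\frac2{4\alpha'-1}(\alpha'x+g).$$

By the arithmetic-geometric mean inequality,

$$\frac{(x+2g)^2}{x+4g}\ge\frac{8(2\alpha'-1)}{(4\alpha'-1)^2}(\alpha'x+g)\ge\frac{(1-\eta)W}{\rho(\alpha')}.\qquad■$$

## 3 Approximation Algorithm for General Graphs

It suffices to treat the rooted problem, since every root can be tried. We restrict $G$ to the component of $r$, which must have at least $k$ nodes. Let $T^*$ be a spanning tree of an optimal solution, and let $W>0$ be its weight. Fix $\epsilon\le1/4$ with $1/\epsilon$ an integer, and put $\eta=\epsilon/44$.

We give up a little weight in order to free some edges. We then divide the graph into regions where Lemma 2.1 applies, in such a way that the freed edges cover all the overruns.

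### 3.1 Decomposing a Near-Optimal Tree

The *levels* from a node $s$ are the sets of nodes at each given distance from $s$. A *ring* around $s$ is a union of consecutive levels. An edge set is *radial* from $s$ if each of its edges joins two consecutive levels, and no two of its edges join the same two levels. Every path from $s$ to $t$ contains a radial set whose size is the distance from $s$ to $t$.

Let $K$ be a non-empty set of nodes in a forest. Take the union of the forest paths between nodes of $K$. Let $\hat K$ consist of $K$ and the nodes of degree at least 3 in this union, so that $|\hat K|\le2|K|$. Breaking the union at $\hat K$ gives fewer than $2|K|$ edge-disjoint paths, which we call the *frame* of $K$. The *span* of the frame is the sum, over its paths, of the distance in $G$ between their ends.

**Lemma 3.1** *There are a tree $T$ containing $r$, a number $\xi\ge0$, and at most $4/\epsilon$ radial sets, such that*

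$$w(T)\ge(1-2\epsilon)W,\qquad|T|\le k-1-\epsilon\xi/2,$$

*and at most $\xi$ edges of $T$ lie outside the radial sets.*

**Proof:** Root $T^*$ at $r$. Repeatedly choose a lowest node whose remaining subtree weighs more than $\epsilon W$, and remove that subtree. Let $K$ consist of the chosen nodes and $r$. Then $|K|\le2/\epsilon$, and each component of $T^*-K$ weighs at most $\epsilon W$.

Cutting $T^*$ at the nodes of $\hat K$ partitions its edges into *parts*. A part contains either one node of $\hat K$, or two such nodes and the frame path between them. The *excess* of a part is its number of edges, minus, in the second case, the distance between the two nodes. Let $\xi$ be the total excess.

The nodes of a part outside $\hat K$ weigh at most $\epsilon W$. So the parts can be arranged into at most $2/\epsilon$ groups, each with at most $2\epsilon W$ of such weight. Some group has excess at least $\epsilon\xi/2$. Delete its parts, keeping $\hat K$, and replace each deleted frame path by a shortest path.

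The resulting graph is connected and meets the bounds on weight and size. Choose a radial set in each retained or replaced frame path, of size equal to the distance between its ends. At most $\xi$ edges lie outside these sets. Let $T$ be any spanning tree of this graph. ■

For $R\subseteq V$, let $T[R]$ be the forest induced by the nodes of $T$ in $R$, and let $\mu_R=|T[R]|$. The *ports* of $R$ are its nodes incident to edges of $T$ leaving $R$, together with $r$ if $r\in R$. Every component of $T[R]$ contains a port.

**Lemma 3.2** *There is a constant $b$, depending only on $\epsilon$, and a recursive partition of $V$, in which each non-final region is split in two, with the following properties.*

*(a) Every region is an intersection of at most $b$ rings and has at most $b$ ports. Every split of a region $R$ cuts at most $b$ edges of $T[R]$.*

*(b) Each final region $R$ has a set $K_R$ of at most $b/2$ nodes of $T[R]$, containing its ports. Every node of $T[R]$ is within distance $\eta^2\mu_R$ of $K_R$.*

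*(c) Let $\kappa_R$ be the span of the frame of $K_R$ in $T[R]$, or zero if $K_R$ is empty. Summing over the final regions, $\sum\mu_R\le2\xi$ and $\sum\kappa_R\le4\eta\xi$.*

**Proof:** To *refine* a region $R$ by $j$ radial sets, put $q=j/\eta$ and proceed as follows. Split a current subregion $R'$ between two consecutive levels from the source of one of the sets, whenever both sides are non-empty and at most $q$ edges of $T[R']$ are cut. Stop when no such split exists.

Let $R'$ be a resulting subregion. If an edge of one of the radial sets lies in $T[R']$, then more than $q$ edges of $T[R']$ join the same two levels. Each radial set therefore has at most $\mu_{R'}/q$ edges in $T[R']$. Hence

$$\text{the radial sets together have at most }\eta\mu_{R'}\text{ edges in }T[R'].\tag{11}$$

Every subregion arising in this process is the intersection of $R$ with at most $j$ rings. At most $2jq$ edges of $T[R]$ leave it. To see this, observe that an edge cut by a split has its ends on the two levels adjacent to that split. Thus, for each source, only the last split bounding the subregion from above and the last bounding it from below can contribute such edges.

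First refine $V$ by the radial sets of Lemma 3.1. Let $m_1$ be the sum of $\mu_R$ over the resulting regions. By (11), $m_1\le\xi+\eta m_1$, so $m_1\le2\xi$.

Now perform rounds $i=1,\dots,1/\eta$. In a round, choose a set $K_R$ for each current region as follows. Start with the ports, and root each component of $T[R]$ at a port. Put $h=\lfloor\eta^2\mu_R\rfloor$. While a deepest remaining node has depth greater than $h$, add its $h$-th ancestor to $K_R$, and remove that ancestor's subtree and the edge above it. Each step removes more than $\eta^2\mu_R$ edges. So at most $1/\eta^2$ nodes are added, and the distance condition in (b) holds.

In each frame path of $K_R$, choose a radial set whose size is the distance between the ends of the path. These sets are disjoint and have $\kappa_R$ edges in all. Refine $R$ by them. (If there are no frame paths, leave $R$ unchanged.)

Let $m_i$ and $\kappa_i$ be the sums of $\mu_R$ and $\kappa_R$ at the start of round $i$. By (11),

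$$m_{i+1}\le m_i-\kappa_i+\eta m_{i+1}.$$

Summing over the rounds gives $\sum_i\kappa_i\le2m_1$. Some round therefore has $\kappa_i\le2\eta m_1\le4\eta\xi$. Declare the regions at the start of that round final. This proves (c).

In each round, the number of frame paths in a region is bounded in terms of $\eta$ and its number of ports. The numbers of new rings and ports are bounded in terms of $\eta$ and the number of frame paths. Since there are at most $1/\eta$ rounds, a constant $b$ satisfying (a) and (b) exists. ■

### 3.2 The Dynamic Program

A *state* is a tuple $(R,X,\mathcal P,j)$. Here $R$ is an intersection of at most $b$ rings, $X\subseteq R$ has at most $b$ nodes, $\mathcal P$ is a partition of $X$, and $0\le j\le k-1$. There are polynomially many states.

A subgraph of $G$ is *feasible* for the state if it contains $X$, has at most $j$ edges, connects the nodes within each class of $\mathcal P$, and has a node of $X$ in each component. It may use nodes outside $R$, but its *value* counts only the weight of its nodes in $R$.

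We treat the states in increasing order of $|R|$. For each state, we store the best feasible subgraph among the following candidates.

**Boundary Conditions:** The empty subgraph is a candidate. In addition, try every non-empty $K\subseteq R$ with $|K|\le b$, every list of at most $b$ pairs from $K$, and every integer $0\le\mu<k$. Contract $K$ to a root of weight zero. Keep the weights of the nodes of $R\setminus K$ within distance $\eta^2\mu$ of this root, and set all other weights to zero. Apply Lemma 2.1 and undo the contraction. Add all nodes of $K$ and a shortest path for each listed pair.

**Recurrence:** Try every two states whose regions partition $R$ into two non-empty sets. Take the union of their stored subgraphs, together with any set of at most $b$ edges.

**Solution:** Take the subgraph stored for $(V,\{r\},\{\{r\}\},k-1)$. It is connected and has at most $k$ nodes. Add adjacent nodes until it has exactly $k$.

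**Theorem 3.1** *If $\alpha$ is attainable, then for every fixed $\epsilon'>0$ the Connected k-Subgraph maximization problem with non-negative weights, rooted or unrooted, has a deterministic polynomial time $(\rho(\alpha)+\epsilon')$-approximation algorithm.*

**Proof:** Each state has polynomially many candidates, so the running time is polynomial.

Consider the partition of Lemma 3.2. For a region $R$, let $X_R$ be its set of ports, and let $\mathcal P_R$ group the ports by components of $T[R]$. For a final region, put

$$j_R=\lfloor\kappa_R+(1+9\eta)\mu_R\rfloor.$$

For a region split into $R_1$ and $R_2$, let $j_R$ be $j_{R_1}+j_{R_2}$ plus the number of edges of $T[R]$ cut by the split. Lemmas 3.1 and 3.2 give

$$j_R\le j_V\le|T|+4\eta\xi+18\eta\xi=|T|+\epsilon\xi/2\le k-1.$$

Thus $(R,X_R,\mathcal P_R,j_R)$ is a state. We show by induction that its stored subgraph has value at least $\beta\,w(T[R])$, with $\beta$ as in Lemma 2.1.

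Let $R$ be final. If $T[R]$ has no nodes, the empty subgraph suffices. Otherwise, consider the candidate with $K=\hat K_R$, with $\mu=\mu_R$, and with the end pairs of the frame paths as its list. Contracting $K$ turns $T[R]$ into a connected subgraph with at most $\mu$ edges. By Lemma 3.2(b), all its nodes outside $K$ keep their weights. By Lemma 2.1, the candidate has at most $j_R$ edges and value at least $\beta\,w(T[R])$. The added shortest paths connect any two nodes of $K$ that lie in the same component of $T[R]$, and each such component contains a port. Hence the candidate is feasible.

Let $R$ be split into $R_1$ and $R_2$. Consider the union of the two stored subgraphs and the edges of $T[R]$ cut by the split. The ends of these edges are ports of $R_1$ and $R_2$. If two ports of $R_1$ or $R_2$ are joined by a path in $T[R]$, each portion of that path within one side can be replaced by a connection in the subgraph stored for that side. It follows that the union connects each class of $\mathcal P_R$, and that each of its components meets $X_R$. It has at most $j_R$ edges. Since $R_1$ and $R_2$ are disjoint, its value is at least the sum of the two stored values. This completes the induction.

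For $R=V$, we obtain weight at least $\beta(1-2\epsilon)W$. The factor $\beta(1-2\epsilon)$ tends to $1/\rho(\alpha)$ as $\epsilon$ tends to zero. ■

**Corollary 3.1** *The Connected k-Subgraph maximization problem with non-negative weights, rooted or unrooted, has a deterministic polynomial time $1.746$-approximation algorithm.*

**Proof:** Apply Theorems 1.1 and 3.1. The function $\rho$ is continuous at $1+\ln2$, and

$$\rho(1+\ln2)=1+\ln2+\frac1{8+16\ln2}<1.7456.\qquad■$$

**Corollary 3.2** *The same factor holds for the Budgeted Tree problem with non-negative node weights, rooted or unrooted, when the edge costs are positive integers given in unary.*

**Proof:** Fix a root, and subdivide each edge into unit edges using nodes of weight zero. Let $k$ be one more than the integer part of the budget, or the size of the root's component if that is smaller. Every feasible tree extends to a connected subgraph on $k$ nodes. Conversely, given such a subgraph, take a spanning tree and repeatedly delete leaves that are subdivision nodes. This gives a feasible tree of the same weight. ■

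## 4 Summary

We have shown that a connected subgraph on exactly $k$ nodes, with at least $1/1.746$ of the maximum weight, can be found in deterministic polynomial time in any graph with non-negative node weights, with or without a prescribed root. The degree of the polynomial is very large, and we have not tried to reduce it. We have not addressed the minimization problem of [HP94].

The factor has two sources. The term $1+\ln2$ arises only in Lemma 1.1, and any smaller attainable $\alpha$ would improve our result through Theorem 3.1. The term $1/(16\alpha-8)$ arises only from the overlap of the two trees in Lemma 2.1. It would be interesting to remove this term, and to extend Corollary 3.2 to edge costs given in binary.
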